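# Fractional Control of Pigovian Taxes and the Optimal Exponent for Monotone Equations with Relative Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regulator may lead the players of a game with shared constraints to a restricted generalized Nash equilibrium by adjusting Pigovian taxes in response to observed violations. For a strongly monotone game with jointly convex Lipschitz constraints, the taxes that support a normalized equilibrium solve a monotone Lipschitz equation. We study such equations when each measurement of the residual carries an arbitrary error of relative size at most $\alpha$ in the Euclidean norm. Known convergence results require $\alpha=O(\kappa^{-1/2})$, where $\kappa$ is the condition number. First we present a fractional control algorithm that works for every $\alpha<1$. For fixed $\alpha$, it reduces the residual by a factor $\varepsilon$ with $O((\kappa\log^2\kappa)^{q}\log(1/\varepsilon))$ measurements in any dimension, where $q=\pi/(2\arccos\alpha)$. Without a bound on the condition number, $T$ measurements give a residual of order $T^{-1/q}$, up to logarithmic factors. Next we show that, for $0<\alpha<1$ and in sufficiently high dimension, no deterministic or randomized method has a better exponent, even for equations arising from games.

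**Key words.** Generalized Nash equilibrium, Pigovian tax, monotone equation, relative error, Halpern iteration, oracle complexity.

## 1 Introduction

A game with shared constraints usually has many generalized Nash equilibria (GNEs) [5]. Rosen [17] singled out the normalized equilibria, at which the players' shadow prices are proportional. Fukushima [6] introduced the wider class of restricted GNEs, whose shadow prices lie in a prescribed cone, and proposed the controlled penalty algorithm to compute them. That algorithm can be read as a process of Pigovian taxation in the sense of [9]. A regulator announces charges, lets the players reach a Nash equilibrium, and then raises or lowers each charge according to the state of the corresponding constraint.

The controlled penalty algorithm is a heuristic, but it has the attraction of making no use of the precise size of a violation. Methods with performance guarantees, such as the ellipsoid method for tolls in [2], rely on precise observations. This raises the question of how accurately a regulator has to measure. Suppose that each violation or slack is known only to within ten percent, or to within a factor of ten. Can the equilibrium taxes still be found to arbitrary accuracy in a polynomial number of rounds?

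For strongly monotone games this is a case of a basic question in numerical optimization. We want to solve $G(y)=0$, where $G$ is monotone and Lipschitz continuous, and at each chosen point $y$ we obtain only a vector $u$ such that

$$\|u-G(y)\|\le\alpha\|G(y)\|. \tag{1}$$

We call $u$ an *$\alpha$-measurement* of $G(y)$. The errors may be biased and may change from round to round. For $\alpha\ge1$ the answer $u=0$ is always allowed, so only $\alpha<1$ is of interest.

When $G$ is the gradient of a strongly convex function with condition number $\kappa$, the gradient method needs $O(\kappa\log(1/\varepsilon))$ steps for every fixed $\alpha<1$; see Polyak [15], and see [7] for componentwise errors. Much less is known when $G$ is not a gradient. Vasin et al. [21] proved linear convergence of gradient descent-ascent for $\alpha<1/\kappa$ and of the extragradient method for $\alpha=O(\kappa^{-1/2})$. Their worst-case computations indicate that the extragradient method fails beyond that order. In the proximal point method, Rockafellar [16] requires the relative errors to be summable. The hybrid method of Solodov and Svaiter [19] allows a constant relative tolerance in the subproblems, but uses exact values of the operator. To our knowledge, no bound that is polynomial in $\kappa$ and independent of the dimension has been available for any fixed $\alpha>0$.

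We determine the exponent of this problem for all $0<\alpha<1$. Put

$$s_\alpha:=\frac2\pi\arccos\alpha,\qquad q_\alpha:=\frac1{s_\alpha}.$$

For fixed $\alpha$, large $\kappa$, small $\varepsilon$ and unrestricted dimension, the number of measurements needed to reduce $\|G\|$ by the factor $\varepsilon$ lies between constant multiples of

$$\kappa^{q_\alpha}\log(1/\varepsilon)\qquad\text{and}\qquad(\kappa\log^2\kappa)^{q_\alpha}\log(1/\varepsilon)$$

(Theorems 4.2 and 6.1). Thus errors of ten percent raise the exponent from $1$ to about $1.07$, and errors of fifty percent raise it to $3/2$. The exponent tends to infinity as $\alpha\to1$, in contrast with the gradient case. The same bounds hold for the regulator (Theorem 5.1 and Corollary 6.1).

Our algorithm replaces the summation in Halpern's iteration [8, 11] by a summation of fractional order [12]. Fractional integrators are a classical means of obtaining a uniform phase margin in linear feedback systems [3, 13]. To treat nonlinear mappings we use a multiplier of the kind introduced by Zames and Falb [24] and Willems and Brockett [22]. For mappings that are not gradients such a multiplier has to be symmetric [18]. The main observation is that the polar decomposition of the fractional difference matrix provides a suitable one on every finite horizon.

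The lower bound combines three known techniques: Krylov subspace arguments [14], conformal mapping [1, 4], and random embeddings [23]. Vasin and Gasnikov [20] have recently used potential theory and affine oracles to obtain lower bounds for convex minimization with relative errors.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm, $\Pi_C$ the projection onto a closed convex set $C$, and $\mathbf 1$ a vector of ones. Minima of vectors and the positive part $y_+$ are taken componentwise. Constants $C_\alpha$ depend on $\alpha$ only.

## 2 Restricted GNEs and Pigovian Taxes

There are $N$ players. Given the rivals' strategies $x^{-\nu}$, player $\nu$ solves

$$\text{minimize }\ f^\nu(x^\nu,x^{-\nu})\qquad\text{subject to }\ g(x^\nu,x^{-\nu})\le0,\quad x^\nu\in X^\nu,$$

where $g=(g_1,\dots,g_m)$ is common to all players. Let $X:=\prod_\nu X^\nu$, and let $\Lambda\subseteq\mathbb R_+^{mN}$ be a cone. A point $x\in X$ is a *$\Lambda$-restricted GNE* [6] if there is $(\lambda^1,\dots,\lambda^N)\in\Lambda$ such that, for each $\nu$, the strategy $x^\nu$ minimizes $f^\nu(\cdot,x^{-\nu})+\langle\lambda^\nu,g(\cdot,x^{-\nu})\rangle$ on $X^\nu$ and

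$$g(x)\le0,\qquad\langle\lambda^\nu,g(x)\rangle=0. \tag{2}$$

Fix positive weights $\beta=(\beta^1,\dots,\beta^N)$. The cone

$$\Lambda_\beta:=\{(\beta^1\rho,\dots,\beta^N\rho)\mid\rho\in\mathbb R^m_+\}$$

gives the normalized equilibria with these weights. They are $\Lambda$-restricted GNEs for every $\Lambda\supseteq\Lambda_\beta$. This includes the cones used in the computations of [6], which keep the ratios of the shadow prices within a band.

For a tax vector $\rho\in\mathbb R_+^m$, let NEP($\rho$) be the ordinary Nash equilibrium problem in which player $\nu$ solves

$$\text{minimize }\ f^\nu(x^\nu,x^{-\nu})+\beta^\nu\langle\rho,g(x^\nu,x^{-\nu})\rangle\qquad\text{subject to }\ x^\nu\in X^\nu.$$

The charge in [6] is levied on $g_+$ rather than on $g$. The two charges agree on violated constraints. We use the linear one because it determines the shadow prices, whereas an exact penalty only bounds them from above on constraints that hold with equality.

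## 3 Assumptions and Reformulation as Monotone Equation

Let $F_\beta(x):=(\nabla_{x^\nu}f^\nu(x)/\beta^\nu)_{\nu=1}^N$. We assume the following.

**(A1)** Each $X^\nu$ is nonempty, closed and convex. Each $f^\nu$ is convex and differentiable in $x^\nu$. The mapping $F_\beta$ is continuous and strongly monotone on $X$.

**(A2)** Each $g_i$ is convex in $x$, continuously differentiable, and Lipschitz continuous on $X$.

**(A3)** A $\Lambda_\beta$-restricted GNE exists.

Given (A1) and (A2), Slater's condition implies (A3). By choosing the unit in which $g$ is measured, we may and do assume that

$$\langle F_\beta(x)-F_\beta(x'),x-x'\rangle\ge\tfrac12\|g(x)-g(x')\|^2\qquad\forall x,x'\in X. \tag{3}$$

The equilibrium conditions of NEP($\rho$) form a strongly monotone variational inequality, so there is a unique equilibrium $x(\rho)$. Define the *imbalance*

$$G(\rho):=\min\{\rho,-g(x(\rho))\}=\rho-S(\rho),\qquad S(\rho):=(\rho+g(x(\rho)))_+ . \tag{4}$$

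With $\lambda^\nu=\beta^\nu\rho$, the point $x(\rho)$ satisfies every requirement for a $\Lambda_\beta$-restricted GNE except possibly (2). The vector $G(\rho)$ is the usual residual of (2). Hence $x(\rho)$ is a restricted GNE whenever $G(\rho)=0$, and $G$ has a zero by (A3).

The regulator does not know the costs. In each round it announces some $\rho$ and receives an $\alpha$-measurement of $G(\rho)$.

This model covers separate monitoring of the constraints. Suppose that $g_i=g_i(x(\rho))$ is reported as $\hat g_i$ with $|\hat g_i-g_i|\le\alpha|g_i|$, and put $u_i:=\min\{\rho_i,-\hat g_i\}$. If $-g_i\le\rho_i$, then $|u_i-G_i|\le\alpha|g_i|=\alpha|G_i|$. Otherwise $G_i=\rho_i$ and $(1-\alpha)\rho_i\le u_i\le\rho_i$. Thus (1) holds. In particular, after rescaling, reports distorted by arbitrary factors in $[1/B,B]$ yield $\alpha$-measurements with $\alpha=(B^2-1)/(B^2+1)<1$, however large $B$ is.

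**Lemma 3.1.** *The mapping $S$ is nonexpansive on $\mathbb R^m_+$, and $x(\cdot)$ is Lipschitz continuous.*

*Proof.* Let $x=x(\rho)$ and $x'=x(\rho')$. The equilibrium condition for $x$ and the convexity of $g$ give

$$\langle F_\beta(x),x'-x\rangle+\langle\rho,g(x')-g(x)\rangle\ge0.$$

Adding the corresponding inequality for $x'$, we obtain

$$\langle F_\beta(x)-F_\beta(x'),x-x'\rangle\le-\langle\rho-\rho',g(x)-g(x')\rangle .$$

Together with (A1) and (A2), this proves the second assertion. Together with (3), it gives $\|\rho-\rho'+g(x)-g(x')\|\le\|\rho-\rho'\|$, which proves the first. $\square$

The next lemma removes the sign restriction on the taxes.

**Lemma 3.2.** *Let $C\subseteq\mathbb R^m$ be nonempty, closed and convex, let $S:C\to C$ be nonexpansive, and let $G=I-S$. Define*

$$\bar G(y):=y-S(\Pi_Cy)=(y-\Pi_Cy)+G(\Pi_Cy),\qquad y\in\mathbb R^m.$$

*Then $\bar G$ is monotone and 2-Lipschitz, has the same zeros as $G$, and satisfies $\|\bar G(y)\|\ge\|G(\Pi_Cy)\|$. If $u$ is an $\alpha$-measurement of $G(\Pi_Cy)$, then $y-\Pi_Cy+u$ is an $\alpha$-measurement of $\bar G(y)$.*

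*Proof.* The mapping $S\circ\Pi_C$ is nonexpansive and takes its values in $C$. This gives the monotonicity, the Lipschitz constant and the assertion about zeros. It also gives $\langle y-\Pi_Cy,\Pi_Cy-S(\Pi_Cy)\rangle\ge0$, which implies the norm inequality. The last assertion follows from that inequality. $\square$

## 4 Fractional Control Algorithm

In this section $G:\mathbb R^m\to\mathbb R^m$ is any monotone $L$-Lipschitz mapping with a nonempty zero set $Z$.

A small example shows why it is not enough to step against the current measurement. Identify $\mathbb R^2$ with $\mathbb C$ and let $G(y)=\phi y$, where $|1-\phi|=1-\delta$, $\arg\phi=\arcsin(1-\delta)$ and $0<\delta<1$. Then

$$u=\sqrt{1-\alpha^2}\,e^{i\arcsin\alpha}\,G(y)$$

is an $\alpha$-measurement. If $\alpha^2\ge2\delta$, the angle between $u$ and $y$ exceeds $\pi/2$. Every step $y-tu$ with $t>0$ then moves away from the solution, although $I-G$ is a contraction.

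We therefore let each iterate depend on all past measurements. For $0<s\le1$, put $a_0=p_0=1$ and

$$a_k:=\prod_{i=1}^k\frac{i-1+s}{i},\qquad p_k:=\prod_{i=1}^k\Big(1+\frac si\Big).$$

These are the Taylor coefficients of $(1-z)^{-s}$ and $(1-z)^{-1-s}$, respectively, so $p_k=a_0+\dots+a_k$.

**Fractional Control Algorithm**

**Step 0.** Choose $y^0\in\mathbb R^m$, an order $s\in(0,1]$, a step size $h>0$ and an integer $T\ge1$. Set $k:=0$.

**Step 1.** Obtain a measurement $u^k$ of $G(y^k)$.

**Step 2.** If $k=T-1$, return an iterate $\hat y=y^j$ for which $\|u^j\|$ is smallest, and terminate.

**Step 3.** Set $k:=k+1$ and

$$y^k:=y^0-\frac h{p_k}\sum_{j=0}^{k-1}a_{k-j}\,p_j\,u^j. \tag{5}$$

Go to Step 1.

For $s=1$, formula (5) is Halpern's iteration $y^{k+1}=\frac1{k+2}y^0+\frac{k+1}{k+2}(y^k-hu^k)$. A smaller order gives slower convergence and tolerates larger errors.

For the analysis, write $(1-z)^s=1-\sum_{n\ge1}b_nz^n$. We have $b_1=s$ and $b_{n+1}=b_n(n-s)/(n+1)$, and hence

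$$b_1\ge b_2\ge\dots\ge0,\qquad\sum_{n\ge1}b_n=1. \tag{6}$$

Let $E$ be the lower triangular matrix with indices $0,\dots,T-1$, unit diagonal, and entries $E_{kj}=-b_{k-j}$ for $k>j$. Then $(E^{-1})_{kj}=a_{k-j}$ for $k\ge j$, and $Ep=\mathbf 1$ for $p=(p_0,\dots,p_{T-1})$. Define

$$M:=(E^\top E)^{1/2},\qquad U:=ME^{-1}.$$

The matrix $M$ is symmetric positive definite, and $U$ is orthogonal.

**Lemma 4.1.**

*(a) The off-diagonal entries of $M$ are nonpositive, and $Mp\ge0$.*

*(b) We have $\langle\xi,U\xi\rangle\ge\cos(\pi s/2)\,\|\xi\|^2$ for all $\xi\in\mathbb R^T$.*

*Proof.* (a) Let $Q:=E^\top E$. For $j<k$ and $n=k-j$, it follows from (6) that

$$Q_{jk}=-b_n+\sum_{l=1}^{T-1-k}b_{n+l}\,b_l\le-b_n+b_n\sum_{l\ge1}b_l=0.$$

It also follows from (6) that $Qp=E^\top\mathbf 1\ge0$.

For $t\ge0$, write $Q+tI=\tau I-B$ with $\tau>\|Q+tI\|$. The matrix $B$ has nonnegative entries and spectral radius less than $\tau$. By the Neumann series, $(Q+tI)^{-1}$ has nonnegative entries. Hence the matrix

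$$(Q+tI)^{-1}Q=I-t(Q+tI)^{-1}$$

has nonpositive off-diagonal entries and maps $p$ to a nonnegative vector. Both properties pass to

$$M=\frac1\pi\int_0^\infty(Q+tI)^{-1}Q\;t^{-1/2}\,dt .$$

(b) We use a classical argument on polar factors, cf. [10]. For $\xi\in\mathbb C^T$,

$$\xi^*E\xi=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{i\omega})^s\,\Big|\sum_k\xi_ke^{ik\omega}\Big|^2d\omega .$$

Since $\operatorname{Re}(1-e^{i\omega})\ge0$, this number lies in the convex sector $|\arg z|\le\pi s/2$. Suppose that $U\xi=\sigma\xi$ with $\xi\ne0$. Then $|\sigma|=1$, and $E=U^\top M$ gives $\xi^*E\xi=\bar\sigma\,\xi^*M\xi$. As $\xi^*M\xi>0$, we obtain $\operatorname{Re}\sigma\ge\cos(\pi s/2)$. The assertion follows because $U$ is normal. $\square$

For vectors $v^0,\dots,v^{T-1}$ in $\mathbb R^m$, define the weighted root mean square

$$\operatorname{rms}(v^k):=\Big(\sum_{k<T}p_k^2\|v^k\|^2\Big/\sum_{k<T}p_k^2\Big)^{1/2}.$$

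The basic estimate needs no assumption on the errors.

**Theorem 4.1.** *Let $G$ be monotone and $L$-Lipschitz, and let $y^*\in Z$. Let the iterates be given by (5) with arbitrary vectors $u^k$, and put $e^k:=u^k-G(y^k)$. Then*

$$\Big(\cos\frac{\pi s}2-2Lh\Big)\operatorname{rms}(G(y^k))\le(1+2Lh)\operatorname{rms}(e^k)+\frac{\sqrt3\,\|y^0-y^*\|}{h\,T^s}. \tag{7}$$

*Proof.* Put $w^k:=y^k-hu^k$ and $v^k:=G(w^k)$. Let $\mathbf w,\mathbf v,\mathbf u,\mathbf g,\mathbf e,\mathbf d$ be the $T\times m$ matrices whose $k$th rows are, respectively,

$$p_k(w^k-y^*),\quad p_kv^k,\quad p_ku^k,\quad p_kG(y^k),\quad p_ke^k,\quad y^0-y^* .$$

We use the Frobenius inner product and norm for these matrices. By (5) and $a_0=1$,

$$p_k(w^k-y^*)=p_k(y^0-y^*)-h\sum_{j=0}^ka_{k-j}\,p_ju^j .$$

Since $Ep=\mathbf 1$, this says that $E\mathbf w=\mathbf d-h\mathbf u$. Therefore

$$M\mathbf w=U(\mathbf d-h\mathbf u). \tag{8}$$

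The symmetry of $M$ gives the identity

$$\langle\mathbf v,M\mathbf w\rangle=\sum_kp_k(Mp)_k\langle v^k,w^k-y^*\rangle-\sum_{j<k}M_{jk}\,p_jp_k\langle v^j-v^k,w^j-w^k\rangle .$$

All inner products on the right are nonnegative, because $G$ is monotone and $G(y^*)=0$. By Lemma 4.1(a), we have $\langle\mathbf v,M\mathbf w\rangle\ge0$.

Put $c:=\cos(\pi s/2)$. Using (8), and applying Lemma 4.1(b) to each column of $\mathbf v$, we obtain

$$\frac1h\|\mathbf v\|\|\mathbf d\|\ge\frac1h\langle\mathbf v,U\mathbf d\rangle\ge\langle\mathbf v,U\mathbf u\rangle\ge c\|\mathbf v\|^2-\|\mathbf v\|\|\mathbf u-\mathbf v\| .$$

Thus $c\|\mathbf v\|\le\|\mathbf u-\mathbf v\|+\|\mathbf d\|/h$. Since $0\le c\le1$ and $\mathbf u=\mathbf g+\mathbf e$, it follows that

$$c\|\mathbf g\|\le\|\mathbf e\|+2\|\mathbf v-\mathbf g\|+\|\mathbf d\|/h .$$

The Lipschitz continuity of $G$ gives $\|\mathbf v-\mathbf g\|\le Lh\|\mathbf u\|\le Lh(\|\mathbf g\|+\|\mathbf e\|)$. Hence

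$$(c-2Lh)\|\mathbf g\|\le(1+2Lh)\|\mathbf e\|+\sqrt T\,\|y^0-y^*\|/h .$$

Finally, $1+s/i\ge(1+1/i)^s$ implies $p_k\ge(k+1)^s$, and so $\|p\|^2\ge T^{1+2s}/3$. Division by $\|p\|$ gives (7). $\square$

**Theorem 4.2.** *Let $G$ be monotone and $L$-Lipschitz with $Z\neq\emptyset$, and suppose that all measurements satisfy (1) with a known $\alpha\in[0,1)$. For every $\Gamma\ge8$, the parameters can be chosen, depending only on $\alpha$, $L$ and $\Gamma$, so that*

$$\|G(\hat y)\|\le\frac{L\operatorname{dist}(y^0,Z)}{\Gamma},\qquad T\le C_\alpha(\Gamma\log^2\Gamma)^{q_\alpha}. \tag{9}$$

*Suppose in addition that, for a known $\kappa\ge4$,*

$$L\operatorname{dist}(y,Z)\le\kappa\|G(y)\|\qquad\forall y. \tag{10}$$

*Then, for $0<\varepsilon\le1/2$, restarting the algorithm from its output produces a point $y$ with $\|G(y)\|\le\varepsilon\|G(y^0)\|$ after at most*

$$C_\alpha(\kappa\log^2\kappa)^{q_\alpha}\log(1/\varepsilon)$$

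*measurements.*

Note that (10) holds with $\kappa=\max\{4,L/\mu\}$ if $G$ is strongly monotone with modulus $\mu$.

*Proof.* Let $0<s<s_\alpha$, so that $\gamma:=\cos(\pi s/2)-\alpha>0$, and take $h:=\gamma/(8L)$. By (1), we have $\operatorname{rms}(e^k)\le\alpha\operatorname{rms}(G(y^k))$. Since $\gamma-2Lh(1+\alpha)\ge\gamma/2$, inequality (7) gives

$$\operatorname{rms}(G(y^k))\le\frac{28\,L\operatorname{dist}(y^0,Z)}{\gamma^2T^s}.$$

Moreover, $(1-\alpha)\|G(y^k)\|\le\|u^k\|\le(1+\alpha)\|G(y^k)\|$. The output of Step 2 therefore satisfies

$$\|G(\hat y)\|\le\frac{K\,L\operatorname{dist}(y^0,Z)}{\gamma^2T^s},\qquad K:=28\,\frac{1+\alpha}{1-\alpha}. \tag{11}$$

Now put $\ell:=\log\Gamma\ge2$ and choose

$$s:=s_\alpha(1-1/\ell),\qquad T:=\big\lceil(K\Gamma/\gamma^2)^{1/s}\big\rceil .$$

The first inequality in (9) follows from (11). Since $\sin t\ge2t/\pi$ on $[0,\pi/2]$,

$$\gamma=2\sin\frac{\pi(s_\alpha+s)}4\,\sin\frac{\pi(s_\alpha-s)}4\ge\frac{s_\alpha^2-s^2}2\ge\frac{s_\alpha^2}{2\ell}.$$

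Thus $K\Gamma/\gamma^2\le W:=4Ks_\alpha^{-4}\Gamma\ell^2$. We have $W^{1/s}=W^{q_\alpha}W^{q_\alpha/(\ell-1)}$, and the last factor is bounded in terms of $\alpha$ alone for $\ell\ge2$. This proves (9).

Under (10), take $\Gamma=2\kappa$. Each run then at least halves $\|G\|$, so $\lceil\log_2(1/\varepsilon)\rceil$ runs suffice. $\square$

Theorem 4.1 also covers absolute errors $\|e^k\|\le\Delta$. Given $\theta>0$, choose $s$ and $Lh$ sufficiently small. Then $\operatorname{rms}(G(y^k))\le(1+\theta)\Delta$ after a number of steps that is, for fixed $\theta$, polynomial in $L\operatorname{dist}(y^0,Z)/\Delta$. In this mean square sense, the attainable residual does not deteriorate with the conditioning of the equation.

## 5 Computing a Restricted GNE

We return to the game, with $G$ defined by (4) and $Z$ its zero set. The regulator applies the Fractional Control Algorithm to the mapping $\bar G$ of Lemma 3.2 with $C=\mathbb R^m_+$, starting from $y^0=\rho^0\ge0$. In round $k$ it announces the taxes $\rho^k:=(y^k)_+$. It forms $u^k$ by adding $y^k-\rho^k$ to the reported imbalance. At the end it adopts the taxes $\hat\rho:=\hat y_+$.

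**Theorem 5.1.** *Suppose that (A1)–(A3) and (3) hold, and that the imbalance is reported with relative error at most $\alpha<1$. Let $\alpha$ and the constants $D$ and $\kappa$ below be known to the regulator.*

*(a) If $\operatorname{dist}(\rho^0,Z)\le D$ and $0<\varepsilon\le D/4$, then taxes $\hat\rho$ with $\|G(\hat\rho)\|\le\varepsilon$ are found in at most*

$$C_\alpha\Big(\frac D\varepsilon\log^2\frac D\varepsilon\Big)^{q_\alpha}$$

*rounds.*

*(b) Suppose that $2\operatorname{dist}(\rho,Z)\le\kappa\|G(\rho)\|$ for all $\rho\ge0$, where $\kappa\ge4$. Then the process with restarts reduces the imbalance by a factor $\varepsilon\le1/2$ in at most*

$$C_\alpha(\kappa\log^2\kappa)^{q_\alpha}\log(1/\varepsilon)$$

*rounds. The equilibria $x(\hat\rho)$ at the restarts converge R-linearly to the $\Lambda_\beta$-restricted GNE.*

*Proof.* By Lemmas 3.1 and 3.2, Theorem 4.2 applies to $\bar G$ with $L=2$, and $\|G(\hat\rho)\|\le\|\bar G(\hat y)\|$. For (a), take $\Gamma=2D/\varepsilon$ in (9).

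For (b), take $\Gamma=2\kappa$ and restart from $\hat\rho$. Each run at least halves $\|G\|$, so $\operatorname{dist}(\hat\rho,Z)$ tends to zero R-linearly. Every $\Lambda_\beta$-restricted GNE solves the variational inequality for $F_\beta$ on $\{x\in X\mid g(x)\le0\}$, and is therefore unique. The last assertion now follows from the Lipschitz continuity of $x(\cdot)$. $\square$

These bounds involve neither the number of players nor the number of constraints.

The algorithm can also be applied to $G=I-J$, where $J$ is the resolvent of a maximal monotone operator that has a zero. This mapping is monotone and 1-Lipschitz. Suppose that $\hat\jmath$ satisfies Rockafellar's criterion $\|\hat\jmath-J(y)\|\le\alpha\|\hat\jmath-y\|$ with a constant $\alpha<1$. Expanding the squares shows that $(1-\alpha^2)(y-\hat\jmath)$ is an $\alpha$-measurement of $G(y)$. Theorem 4.2 thus gives a proximal point method with a polynomial residual bound under nonsummable relative errors.

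A similar device treats Nash equilibrium problems that are not monotone themselves, but become so after multiplication by unknown weights that vary with the strategies.

**Corollary 5.1.** *Consider a game without shared constraints, with nonempty closed convex sets $X^\nu$ and costs $f^\nu$ that are convex and differentiable in $x^\nu$. Suppose that there are functions $\beta^\nu:X\to[1-\alpha,1+\alpha]$, where $\alpha<1$, such that*

$$H(x):=\big(\nabla_{x^\nu}f^\nu(x)/\beta^\nu(x)\big)_{\nu=1}^N$$

*is $\mu$-strongly monotone and $L$-Lipschitz on $X$. Let $\kappa=L/\mu$ and fix $q>q_\alpha$. Given $\alpha$, $\mu$ and $L$, but not the functions $\beta^\nu$, the distance to the unique Nash equilibrium can be reduced by a factor $\varepsilon\le1/2$ with $O(\kappa^q\log(\kappa/\varepsilon))$ evaluations of the players' gradients. The implied constant depends only on $\alpha$ and $q$.*

*Proof.* Since $X$ is a product set, the Nash equilibria are the solutions of the variational inequality for $H$ on $X$. There is exactly one, say $x^*$. Choose $\theta>0$ with $\alpha+2\theta<1$ and $q_{\alpha+2\theta}<q$, and put $t:=\theta/L$.

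Let $J$ be the resolvent defined by $J(y)=\Pi_X(y-tH(J(y)))$, and let $G:=I-J$. As $J$ is a contraction with factor $1/(1+t\mu)$, we have

$$\|G(y)\|\le\|y-x^*\|\le(1+\kappa/\theta)\|G(y)\|.$$

By Theorem 4.2, it suffices to produce an $(\alpha+2\theta)$-measurement of $G(y)$ from one evaluation.

Let $x:=\Pi_Xy$ and $j:=\Pi_X(y-tH(x))$. Then

$$\|j-J(y)\|\le\theta\|x-J(y)\|\le\theta\|G(y)\|.$$

We can compute $\hat\jmath^\nu:=\Pi_{X^\nu}(y^\nu-t\beta^\nu(x)H^\nu(x))$. Since $y^\nu-tH^\nu(x)-j^\nu$ is normal to $X^\nu$ at $j^\nu$,

$$j^\nu=\Pi_{X^\nu}\big(j^\nu+\beta^\nu(x)(y^\nu-tH^\nu(x)-j^\nu)\big).$$

Projections are nonexpansive, so $\|\hat\jmath^\nu-j^\nu\|\le\alpha\|y^\nu-j^\nu\|$. Hence

$$\|\hat\jmath-J(y)\|\le(\alpha(1+\theta)+\theta)\|G(y)\|,$$

and $y-\hat\jmath$ is the required measurement. $\square$

## 6 Optimality of the Exponent

By a *method* we mean any rule, possibly randomized, that chooses points $y^0,\dots,y^T$ and may use the measurements at $y^0,\dots,y^{k-1}$ in choosing $y^k$. The last point serves as the output. No restriction is placed on computation or memory.

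**Theorem 6.1.** *Let $0<\alpha<1$, $\kappa\ge120/s_\alpha^2$ and $T\ge1$, and let $m$ be sufficiently large in terms of these. For every method there are an affine mapping $G$ on $\mathbb R^m$ and a rule for giving $\alpha$-measurements such that $I-G$ is a contraction with factor $1-2/\kappa$ and, with probability at least $9/10$,*

$$\min_{0\le k\le T}\|G(y^k)\|\ge\frac{1-\alpha}4\exp\Big(-2T\Big(\frac{60}{s_\alpha^2\kappa}\Big)^{q_\alpha}\Big)\|G(0)\|>0. \tag{12}$$

Such a mapping is 2-Lipschitz and $(2/\kappa)$-strongly monotone, so it satisfies (10). By (12), reducing the residual from $\|G(0)\|$ to $\varepsilon\|G(0)\|$ takes at least

$$\frac12\Big(\frac{s_\alpha^2\kappa}{60}\Big)^{q_\alpha}\log\frac{1-\alpha}{4\varepsilon}$$

measurements. Moreover, $\|G(0)\|\ge2\|y^*\|/\kappa$, where $y^*$ is the zero of $G$. The choice $\kappa=120\,T^{s_\alpha}/s_\alpha^2$ therefore gives

$$\min_{0\le k\le T}\|G(y^k)\|\ge\frac{(1-\alpha)s_\alpha^2}{700}\cdot\frac{\|y^*\|}{T^{s_\alpha}}. \tag{13}$$

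Thus the exponent $q_\alpha$ is optimal in both parts of Theorem 4.2.

For the proof, put $s:=s_\alpha$, $c:=s^2/30$ and $\delta:=2/\kappa\le c/2$. For complex $z$ with $|z|\ge1$, define

$$\chi(z):=(1-1/z)^s,\qquad\psi(z):=\delta-c\,z\,\chi(z)(1+\chi(z)),$$

using the principal branch. The values of $\psi$ on the unit circle will be the eigenvalues that the method observes. The next lemma supplies the true eigenvalues.

**Lemma 6.1.** *Let $\alpha':=\alpha/\sqrt{1+\delta^2}<\alpha$. For each $z$ with $|z|=1$ there is $\phi(z)\in\mathbb C$ such that*

$$|1-\phi(z)|\le1-\delta,\qquad|\psi(z)-\phi(z)|\le\alpha'|\phi(z)| .$$

*Proof.* For $z=1$ take $\phi=\delta$. By conjugation, it remains to treat $z=e^{i\omega}$ with $0<\omega\le\pi$. Put $a:=(\pi-\omega)/2\in[0,\pi/2)$. Then $-z=e^{-2ia}$, $\chi=|\chi|e^{isa}$ and $|\chi|\le2$. Hence

$$\psi_0:=\psi-\delta=c\,|\chi|\,|1+\chi|\,e^{-i\theta},\qquad\theta:=(2-s)a-\arg(1+\chi).$$

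Since $0\le\arg(1+\chi)\le sa$, we have $\theta\ge0$. We claim that

$$\theta\le\frac{(2-s)\pi}2-\frac{s|\chi|}6=\frac\pi2+\arcsin\alpha-\frac{s|\chi|}6. \tag{14}$$

If $a\le\pi/4$, this follows from $(2-s)(\pi/2-a)\ge\pi/4\ge s|\chi|/6$. If $a\ge\pi/4$, it follows from

$$\arg(1+\chi)\ge\sin\arg(1+\chi)=\frac{|\chi|\sin(sa)}{|1+\chi|}\ge\frac{s|\chi|}6 .$$

Let $\eta:=\min\{\theta,\arcsin\alpha\}$ and $\phi_0:=\psi_0e^{i\eta}/\cos\eta$. Then

$$|\psi_0-\phi_0|=|\phi_0|\sin\eta\le\alpha|\phi_0|.$$

Since $\cos\eta\ge\sqrt{1-\alpha^2}=\sin(\pi s/2)\ge s$, we have $|\phi_0|\le3c|\chi|/s=s|\chi|/10$. By (14),

$$\cos(\arg\phi_0)=\cos(\theta-\eta)\ge\sin(s|\chi|/6)\ge s|\chi|/10 .$$

Therefore $|\phi_0|^2\le\operatorname{Re}\phi_0$ and $|\phi_0|\le1$.

Put $\phi:=\delta+\phi_0$. As $\delta\le1/2$,

$$|1-\phi|^2=(1-\delta)^2-2(1-\delta)\operatorname{Re}\phi_0+|\phi_0|^2\le(1-\delta)^2 .$$

Finally, $|\phi|^2\ge|\phi_0|^2+\delta^2\ge(1+\delta^2)|\phi_0|^2$, which gives the second inequality. $\square$

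**Lemma 6.2.** *Let $r:=\frac12\exp(-2T(\delta/c)^{1/s})$. There are an integer $d>T$ and affine mappings $G_0,\hat G_0$ on $\mathbb R^d$ with the following properties. Here $K_j$ denotes the span of the first $j$ coordinate vectors, and $K_0=\{0\}$.*

*(a) The mapping $I-G_0$ is a contraction with factor $1-\delta$, and $\|G_0(0)\|\le1/(1-\alpha)$.*

*(b) We have $\|\hat G_0(\xi)-G_0(\xi)\|\le\alpha'\|G_0(\xi)\|$ for all $\xi$.*

*(c) We have $\hat G_0(K_j)\subseteq K_{j+1}$ for $0\le j\le T$, and $\|G_0(\xi)\|\ge r$ for all $\xi\in K_T$.*

*Proof.* We have $\psi(1)=\delta>0$, and $\psi(z)\to-\infty$ as $z\to+\infty$. Hence $\psi$ has a real zero $z_0>1$, and this zero satisfies $c(1-1/z_0)^s\le\delta$. Since $(\delta/c)^{1/s}\le1/2$, it follows that

$$z_0^{-T}\ge\big(1-(\delta/c)^{1/s}\big)^T\ge2r.$$

Let $P$ be a polynomial of degree at most $T$ with $P(0)=1$. The function $z^{-T}P(\psi(z))$ is holomorphic in $|z|>1$, including at infinity, and continuous up to the unit circle. Its value at $z_0$ is $z_0^{-T}$. Let $\varpi$ be the harmonic measure on the unit circle seen from $z_0$. Poisson's formula and the Cauchy–Schwarz inequality give

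$$\int|P(\psi(z))|^2\,d\varpi(z)\ge4r^2. \tag{15}$$

The left side depends on $\varpi$ only through the integrals of the finitely many continuous functions $\psi^j\bar\psi^k$, $0\le j,k\le T$. By Carathéodory's theorem, (15) remains true for all $P$ when $\varpi$ is replaced by a suitable probability measure with finitely many atoms $z_1,\dots,z_n$, of masses $\varpi_1,\dots,\varpi_n$.

On $\mathbb C^n$, regarded as a real Euclidean space of dimension $d=2n$, put

$$\Psi:=\operatorname{diag}(\psi(z_l)),\qquad\Phi:=\operatorname{diag}(\phi(z_l)),\qquad b:=(\sqrt{\varpi_l})_{l=1}^n.$$

By Lemma 6.1, $\Psi$ is invertible. Let $\xi^*:=\Psi^{-1}b$ and define

$$\hat G_0(\xi):=\Psi(\xi-\xi^*)=\Psi\xi-b,\qquad G_0(\xi):=\Phi(\xi-\xi^*).$$

Properties (a) and (b) follow from Lemma 6.1 and $\|\hat G_0(0)\|=1$.

Let $K_j$ be the real span of $b,\Psi b,\dots,\Psi^{j-1}b$. Clearly $\hat G_0(K_j)\subseteq K_{j+1}$. For $\xi\in K_T$ we have $\hat G_0(\xi)=-P(\Psi)b$ with $P$ as above. Hence $\|\hat G_0(\xi)\|\ge2r$ by (15), and $\|G_0(\xi)\|\ge r$ by (b).

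If $K_j=K_{j+1}$ for some $j\le T$, then $K_j$ is invariant under $\Psi$ and contains $b$. It then contains $\xi^*$, which contradicts the bound just proved. Thus $\dim K_j=j$ for $j\le T+1$, and an orthogonal change of coordinates completes the proof. $\square$

*Proof of Theorem 6.1.* Let $V$ be a uniformly distributed $m\times d$ matrix with orthonormal columns $v_1,\dots,v_d$, independent of the random seed of the method. With $S_0:=I-G_0$, define

$$G(y):=y-VS_0(V^\top y).$$

Then $I-G$ is a contraction with factor $1-\delta$. Its fixed point is $y^*=V\xi^*$, and $\|G(0)\|=\|G_0(0)\|\ge r$.

Consider first a simulated run. Given $y^k$, let $\xi^k$ be the projection of $V^\top y^k$ onto $K_k$, and answer with

$$u^k:=y^k-V\xi^k+V\hat G_0(\xi^k). \tag{16}$$

By Lemma 6.2(c), this answer depends on $V$ only through $y^k$ and $v_1,\dots,v_{k+1}$. By induction, $y^k$ is determined by the seed and $v_1,\dots,v_k$. Conditionally on these, each later column is uniformly distributed on the unit sphere of a subspace of dimension $m-k$.

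Put $\zeta_k:=\|V^\top y^k-\xi^k\|$. The conditional expectation of $\zeta_k^2$ is at most $d\|y^k\|^2/(m-d)$. By Markov's inequality, for any fixed $\tau>0$ and all sufficiently large $m$, the event

$$\zeta_k\le\tau\|y^k\|,\qquad k=0,\dots,T, \tag{17}$$

has probability at least $9/10$.

Assume (17). Since $V^\top G(y)=G_0(V^\top y)$ and $G_0$ is 2-Lipschitz,

$$r\le\|G_0(\xi^k)\|\le\|G(y^k)\|+2\zeta_k . \tag{18}$$

Strong monotonicity gives $\|y^k\|\le\|\xi^*\|+\|G(y^k)\|/\delta$. Combining this with (17) and (18), we obtain

$$\zeta_k\le\tau\Big(\frac{\|\xi^*\|}r\big(\|G(y^k)\|+2\zeta_k\big)+\frac{\|G(y^k)\|}\delta\Big).$$

We may therefore fix $\tau$, depending only on $\alpha$, $\kappa$ and $T$, so that (17) implies

$$3\zeta_k\le(\alpha-\alpha')\|G(y^k)\|.$$

Then (18) gives $\|G(y^k)\|\ge r/2$. In view of Lemma 6.2(a) and $\delta/c=60/(s^2\kappa)$, this is (12).

It remains to check that the simulated answers are admissible. By (16), Lemma 6.2 and (18),

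$$\begin{aligned}\|u^k-G(y^k)\|&\le\|S_0(V^\top y^k)-S_0(\xi^k)\|+\|\hat G_0(\xi^k)-G_0(\xi^k)\|\\&\le3\zeta_k+\alpha'\|G(y^k)\|\le\alpha\|G(y^k)\| .\end{aligned}$$

Define the actual rule to answer (16) whenever that vector is an $\alpha$-measurement, and $G(y^k)$ otherwise. This rule is always admissible, and on the event (17) the actual run coincides with the simulated one. By averaging, there is a fixed $V$ for which (12) holds with probability at least $9/10$ over the seed. $\square$

The same obstruction is present in games.

**Corollary 6.1.** *Let $\alpha$, $\kappa$, $T$ and $m$ be as in Theorem 6.1. There is an initial tax vector $\bar\rho$ with the following property. For every method of announcing nonnegative taxes $\rho^0,\dots,\rho^T$, there are a game and a rule for reporting $\alpha$-measurements of its imbalance such that (12) holds, with probability at least $9/10$, for the imbalances at $\rho^k$ and $\bar\rho$ in place of $G(y^k)$ and $G(0)$. The game satisfies (A1)–(A3), (3) and the error bound of Theorem 5.1(b).*

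*Proof.* Let $G$ be as in the preceding proof and let $R:=\|G(0)\|/\delta$, which does not depend on $V$. The contraction $S:=I-G$ maps the ball $C$ of radius $R$ about the origin into itself. Let $\bar G$ be as in Lemma 3.2, and put

$$\bar\rho:=R\mathbf 1,\qquad A(\rho):=\bar G(\rho-\bar\rho).$$

The mapping $I-A$ is a contraction with factor $1-\delta$, and it takes its values in $\bar\rho+C\subseteq\mathbb R^m_+$. In particular, $A$ has a Lipschitz inverse on $\mathbb R^m$, its zero is nonnegative, and

$$\langle A(\rho)-A(\rho'),\rho-\rho'\rangle\ge\tfrac12\|A(\rho)-A(\rho')\|^2 . \tag{19}$$

Take $m$ players with $X^\nu=\mathbb R$ and $\beta^\nu=1$. For any fixed orthogonal matrix $O$, define

$$g(x):=Ox,\qquad F(x):=-O^\top A^{-1}(-Ox),\qquad f^\nu(x):=\int_0^{x^\nu}F_\nu(t,x^{-\nu})\,dt .$$

By (19), this game satisfies (A1), (A2) and (3). The equilibrium condition $F(x)+O^\top\rho=0$ gives $g(x(\rho))=-A(\rho)$. Since $A(\rho)\le\rho$, the imbalance equals $A(\rho)$. Thus (A3) and the error bound hold as well.

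By Lemma 3.2, a measurement of $G$ at $\Pi_C(\rho-\bar\rho)$ yields one of $A(\rho)$, and $\|A(\rho)\|\ge\|G(\Pi_C(\rho-\bar\rho))\|$. Also $A(\bar\rho)=G(0)$. A method of announcing taxes therefore defines a method for $G$, to which the proof of Theorem 6.1 applies. $\square$

In this game the distance from $\bar\rho$ to the equilibrium taxes is $\|y^*\|$, so (13) carries over too. The exponent is thus optimal in both parts of Theorem 5.1.

## 7 Conclusion

We have shown that monotone Lipschitz equations can be solved at a polynomial rate, independent of the dimension, under any relative error $\alpha<1$. For $0<\alpha<1$ the optimal exponent is $\pi/(2\arccos\alpha)$. As a consequence, a regulator of a strongly monotone game with jointly convex Lipschitz constraints can approach a restricted GNE while knowing the violations and slacks only up to a fixed factor. This holds with linear taxes, for every cone that contains $\Lambda_\beta$.

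Two questions remain open. The upper and lower bounds differ by a power of a logarithm, and we do not know whether this factor is necessary. Also, the lower bound uses errors that are small in norm but need not be small in each component. When every constraint is measured with its own relative error, Theorem 5.1 applies, but a smaller exponent may be possible.

## References

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, Accelerating smooth games by manipulating spectral shapes, *Proceedings of AISTATS*, 2020.

[2] U. Bhaskar, K. Ligett, L.J. Schulman and C. Swamy, Achieving target equilibria in network routing games without knowing the latency functions, *Proceedings of FOCS*, 2014.

[3] H.W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, New York, 1945.

[4] T.A. Driscoll, K.-C. Toh and L.N. Trefethen, From potential theory to matrix iterations in six steps, *SIAM Review* 40 (1998), pp. 547–578.

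[5] F. Facchinei and C. Kanzow, Generalized Nash equilibrium problems, *4OR* 5 (2007), pp. 173–210.

[6] M. Fukushima, Restricted generalized Nash equilibria and controlled penalty algorithm, *Computational Management Science* 8 (2011), pp. 201–218.

[7] N. Hallak and K.Y. Levy, A study of first-order methods with a deterministic relative-error gradient oracle, *Proceedings of ICML*, 2024, pp. 17313–17332.

[8] B. Halpern, Fixed points of nonexpanding maps, *Bulletin of the American Mathematical Society* 73 (1967), pp. 957–961.

[9] A. Haurie and J.B. Krawczyk, Optimal charges on river effluent from lumped and distributed sources, *Environmental Modeling and Assessment* 2 (1997), pp. 177–189.

[10] A. Horn and R. Steinberg, Eigenvalues of the unitary part of a matrix, *Pacific Journal of Mathematics* 9 (1959), pp. 541–550.

[11] F. Lieder, On the convergence rate of the Halpern-iteration, *Optimization Letters* 15 (2021), pp. 405–418.

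[12] C. Lubich, Discretized fractional calculus, *SIAM Journal on Mathematical Analysis* 17 (1986), pp. 704–719.

[13] D. Matignon, Stability results for fractional differential equations with applications to control processing, *Computational Engineering in Systems Applications* 2 (1996), pp. 963–968.

[14] A.S. Nemirovsky, Information-based complexity of linear operator equations, *Journal of Complexity* 8 (1992), pp. 153–175.

[15] B.T. Polyak, *Introduction to Optimization*, Optimization Software, New York, 1987.

[16] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM Journal on Control and Optimization* 14 (1976), pp. 877–898.

[17] J.B. Rosen, Existence and uniqueness of equilibrium points for concave $N$-person games, *Econometrica* 33 (1965), pp. 520–534.

[18] M.G. Safonov and V.V. Kulkarni, Zames–Falb multipliers for MIMO nonlinearities, *International Journal of Robust and Nonlinear Control* 10 (2000), pp. 1025–1038.

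[19] M.V. Solodov and B.F. Svaiter, A hybrid projection-proximal point algorithm, *Journal of Convex Analysis* 6 (1999), pp. 59–70.

[20] A. Vasin and A. Gasnikov, Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643, 2026.

[21] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov and A. Gasnikov, On solving minimization and min-max problems by first-order methods with relative error in gradients, arXiv:2503.06628, 2025.

[22] J.C. Willems and R.W. Brockett, Some new rearrangement inequalities having application in stability analysis, *IEEE Transactions on Automatic Control* 13 (1968), pp. 539–549.

[23] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems* 29, 2016.

[24] G. Zames and P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM Journal on Control* 6 (1968), pp. 89–108.
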